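# No Internal Regret on Foot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partial monitoring games in which each action must be adjacent to the previous one in a given graph, and the opponent sees where the player stands. For games in general position we determine the minimax rate of internal and external regret on every graph. Regret is linear unless the graph contains the neighborhood graph of the game. If it does, local observability gives $\Theta(\sqrt T)$, the rate of an unconstrained player. A new condition, lying between local and global observability, separates $\Theta(T^{2/3})$ from $\Theta(T)$. Outside general position the geometry of ties matters: with full information and at most four outcomes, a player walking on the neighborhood graph has regret $\Theta(\sqrt T)$ if every tie spans a stacked polytope, and $\Theta(T)$ otherwise.

## 1 Introduction

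Suppose that you announce a forecast every day and may revise it by only one notch at a time. Your opponent knows yesterday's forecast, and so nearly knows today's. You see neither the opponent's move nor your loss, only a signal. Can you still have no regret?

For a player who moves freely the possible rates are known. Bartók, Pál, and Szepesvári [4] found them for stochastic opponents, using the *neighborhood graph*, which joins two actions when their best-response cells share a facet. Foster and Rakhlin [11] obtained $O(\sqrt T)$ internal regret against an adversary whenever any two neighbors can be compared from their own signals. The resulting classification appears in [3] and was extended to degenerate games in [14]. The Neighborhood Watch algorithm of [11] makes only local comparisons, but its movement is not local: in every round it draws a fresh neighborhood from a distribution over the whole graph. We ask whether these jumps are needed.

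Restricted movement has been studied against oblivious opponents, through switching and movement costs [8, 13] and deterministic decision processes [9]. Bandits with local moves are also considered in [6]. Our moves are free of charge, and the difficulty is that the opponent reacts to our position. In a bandit game, for instance, forbidding the move between a single pair of arms already forces linear regret. Closest in technique is the almost deterministic calibration of Kakade and Foster [12] and Foster and Hart [10]. There each lottery is concentrated near one forecast, but that forecast may jump from round to round.

We show that, for almost every loss matrix, the neighborhood graph is exactly the graph the player needs. If one of its edges is missing, regret is linear even with full information. If all are present, an algorithm we call Foot Patrol attains $O(\sqrt T)$ internal regret under local observability. To our knowledge this is new even with full information. Exploration, on the other hand, does become harder, because the opponent can see a trip to a distant informative action coming. The rate $T^{2/3}$ survives precisely when each action can be compared with its neighbors using signals at most one step away.

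The proof has three parts. We impose the flow condition of [11] only on near-best responses to a single belief. We choose the belief so that the flow leaking out of this set strictly favors the player, which lets us keep the belief for about $\sqrt T$ rounds. Finally, we replace the losses of actions that are out of sight by observable lower bounds. Section 5 treats ties between non-neighbors by a different method, which follows a moving fixed point on all time scales at once.

## 2 Notation and definitions

In round $t$ the player picks $I_t\in[N]$, and the opponent simultaneously picks an outcome, written as a standard basis vector $y_t\in\mathbb R^M$. The loss is $\ell_{I_t}\cdot y_t$, where $\ell_i\in[0,1]^M$ is row $i$ of the loss matrix $L$. The player sees only $S_{I_t}y_t$, where the signal matrix $S_i$ has a single one in each column and zeros elsewhere. The opponent knows the player's strategy and all past actions and outcomes. The horizon $T$ is known. Constants may depend on the game and the graph, and vector inequalities are coordinatewise.

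Let $\Gamma$ be an undirected graph on $[N]$, and let $\Gamma_x$ consist of $x$ and the vertices adjacent to it. A strategy is a *$\Gamma$-walk* if $I_t\in\Gamma_{I_{t-1}}$ for all $t\ge2$. Put
$$R_{ij}=\sum_{t=1}^T\mathbf I\{I_t=i\}(\ell_i-\ell_j)\cdot y_t .$$
External, internal and swap regret are $\max_j\sum_iR_{ij}$, $\max_{i,j}R_{ij}$ and $\sum_i\max_jR_{ij}$. Swap regret dominates the other two and is at most $N$ times internal regret. It therefore suffices to bound expected swap regret from above and expected external regret from below.

For $u$ in the simplex $\Delta_M$, define
$$g(u)=\min_i\ell_i\cdot u,\qquad d_i(u)=\ell_i\cdot u-g(u),\qquad C_i=\{u\in\Delta_M:d_i(u)=0\}.$$
Let $V$ be the set of actions with a nonempty cell $C_i$. Throughout, the rows of $L$ are distinct, nonempty cells have dimension $M-1$, and $|V|\ge2$. Actions with empty cells are allowed.

Two actions are *neighbors* if $\dim(C_i\cap C_j)=M-2$, and they *touch* if $C_i\cap C_j\neq\emptyset$. These relations define graphs $\mathcal G\subseteq\mathcal G^+$ on $V$. The set $N_i$ consists of $i$ and its neighbors.

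The game is in *general position* if $\mathcal G=\mathcal G^+$. This holds when $M=2$ and when $\mathcal G$ is complete. It also holds for Lebesgue-almost every $L$, since generically the constraints tight at any point of $\{(u,z):u\in\Delta_M,\ z\le\ell_i\cdot u\ \forall i\}$ are linearly independent.

For a nonempty set $A$ of actions, let $\mathcal O(A)=\sum_{k\in A}\operatorname{Im}S_k^{\mathsf T}$. This space contains the all-ones vector $\mathbf 1$.

**Definition 2.1.** The game is *locally observable* [4] if $\ell_a-\ell_b\in\mathcal O(\{a,b\})$ for all neighbors $a,b$. It is *$\Gamma$-observable* if $\ell_a-\ell_b\in\mathcal O(\Gamma_a)$ for all $a\in V$ and $b\in N_a$.

When $\Gamma$ is complete, the second condition is the usual global observability. We use four standard facts; see [3, 14].

* **(F1)** If $a,b$ are neighbors, there is $u\in\Delta_M$ with positive coordinates whose best responses are exactly $a$ and $b$.
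* **(F2)** There is a constant $c_0$ with $d_i(u)\le c_0\max_{j\in N_i}(\ell_i-\ell_j)\cdot u$ for all $i\in V$ and $u\in\Delta_M$.
* **(F3)** The graph $\mathcal G$ is connected, and so is its restriction to the best responses to any one $u$.
* **(F4)** An unconstrained player has minimax external regret $\Omega(\sqrt T)$, and $\Omega(T^{2/3})$ if the game is not locally observable.

## 3 Obstacles to Walking

For $u\in\Delta_M$ with positive coordinates, call $F(u)=\operatorname{conv}\{\ell_i:d_i(u)=0\}$ a *face*. These are the bounded faces of $\operatorname{conv}\{\ell_i\}+\mathbb R^M_+$, and their edges are the edges of $\mathcal G$. Their union is the *frontier*.

**Definition 3.1.** The graph $\Gamma$ *holds* a point $m\in F(u)$ if there is a nonempty set $A$ of best responses to $u$ such that $m\in\operatorname{conv}\{\ell_k:k\in A\cap\Gamma_x\}$ for every $x\in A$.

In words, the player can keep its expected loss vector at $m$ forever, wherever its coin tosses take it.

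**Lemma 3.1.** *If some point of the frontier is not held, the minimax external regret of $\Gamma$-walks is $\Omega(T)$, even with full information. This is the case whenever $\mathcal G\not\subseteq\Gamma$.*

*Proof.* Suppose that, along some sequence of horizons, there are walks with expected regret at most $o(T)$. Fix $m\in F(u)$. We show that $m$ is held.

Let $P^t$ be the law of $I_t$ given the past, and let the opponent choose $y_t$ to maximize $(L^{\mathsf T}P^t-m)\cdot y_t$. The maximum is at least $(L^{\mathsf T}P^t-m)\cdot u\ge0$. Put $\mu_T(x,k)=T^{-1}\sum_{t\ge2}\mathbb P(I_{t-1}=x,I_t=k)$. Since $m$ is a mixture of rows and the maximum is convex, expected external regret is at least
$$\sum_t\mathbb E\max_j(L^{\mathsf T}P^t-m)_j\ \ge\ T\sum_x\max_j\Big(\sum_k\mu_T(x,k)(\ell_k-m)\Big)_j .$$

A limit point $\mu$ of $\mu_T$ is a distribution on pairs $(x,k)$ with $k\in\Gamma_x$, and its two marginals agree. The vectors $z_x=\sum_k\mu(x,k)(\ell_k-m)$ satisfy
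$$\sum_x\max_j(z_x)_j\le0,\qquad z_x\cdot u=\sum_k\mu(x,k)d_k(u)\ge0 .$$
Each maximum is therefore zero. As $u$ is positive, every $z_x$ vanishes and $\mu$ charges only best responses to $u$. The support of the marginal of $\mu$ is the required set $A$.

If neighbors $a,b$ are not adjacent in $\Gamma$, take $u$ from (F1). Then $(\ell_a+\ell_b)/2$ is not held. ∎

**Lemma 3.2.** *If the game is not $\Gamma$-observable, the minimax external regret of $\Gamma$-walks is $\Omega(T)$.*

*Proof.* Take neighbors $a,b$ and a vector $z\perp\mathcal O(\Gamma_a)$ with $(\ell_a-\ell_b)\cdot z>0$. Then $\mathbf 1\cdot z=0$, and $S_kz=0$ for $k\in\Gamma_a$. With $u$ from (F1) and $z$ scaled down, $a$ is the unique best response to $u-z$, and $b$ is the unique best response to $u+z$.

One opponent always draws $y_t$ from $u-z$. Another draws it from $u+z$ when $I_{t-1}=a$, and from $u-z$ otherwise. For a $\Gamma$-walk, both induce the same law of actions and signals. Let $n$ be the expected number of rounds with $I_t\ne a$. For a constant $c>0$, expected regret to $a$ against the first opponent is at least $cn$. Expected regret to $b$ against the second is at least $c(T-2n-1)-(2n+1)$. One of these is $\Omega(T)$. ∎

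## 4 Method

Assume that $\mathcal G^+\subseteq\Gamma$. The player keeps a belief $u\in\Delta_M$ and randomizes among near-best responses to it. These form a clique of $\Gamma$, so the player has to travel only after exploring or changing its belief.

Let $E$ be the set of ordered pairs of neighbors. In the manner of [16], we keep an exponential weight $w_{ij}>0$ for each $(i,j)\in E$. Write $W=\sum_Ew_{ij}$, and set $w_{ij}=0$ off $E$. For a set $\tau\subseteq V$ that is connected in $\mathcal G$, let $\pi^\tau(w)$ be the unique distribution on $\tau$ satisfying the flow condition
$$\sum_{i\in\tau}\pi^\tau_iw_{ij}=\pi^\tau_j\sum_{k\in\tau}w_{jk}\qquad(j\in\tau).\tag{1}$$
We extend $\pi^\tau$ by zero outside $\tau$.

Let $A(u,s)=\{i\in V:d_i(u)\le s\}$. This set is connected: by (F2) every suboptimal action in it has a strictly better neighbor, and the optimal ones are connected by (F3). For a small constant $\theta\in(0,1]$, fixed in Section 4.2, put $\sigma(u)=A(u,\theta)$ and $\delta=\theta/(2N)$. Let $\lambda_\tau(u)$ be the length of the interval $\{s\in[0,\theta]:A(u,s)=\tau\}$, and define
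$$\alpha_\tau(u)=\frac{(\lambda_\tau(u)-\delta)_+}{\sum_{\tau'}(\lambda_{\tau'}(u)-\delta)_+},\qquad p(u,w)=\sum_\tau\alpha_\tau(u)\,\pi^\tau(w).$$
At most $N$ sets occur, so the denominator is at least $\theta/2$. The lengths, and hence the $\alpha_\tau$, are continuous in $u$. The lottery $p$ is supported on $\sigma(u)$.

The algorithm uses estimates $\hat r_{ij},\beta_{ij}$ from Section 4.2, and a constant $\kappa>0$ and beliefs $u(w)$ from Lemma 4.2.

> **Algorithm 1: Foot Patrol** (parameters $\eta,\gamma$)
>
> Set all weights to one, $w^\circ=w$, $u=u(w)$, and pick $I_0\in\sigma(u)$. In round $t$, let $x=I_{t-1}$.
>
> * *Transit round*, if $x\notin\sigma(u)$. Take one step along a shortest path of $\Gamma$ toward $\sigma(u)$.
> * *Patrol round*, if $x\in\sigma(u)$.
>   1. Draw $I_t$ from $P=(1-\gamma)\,p(u,w)+\gamma\,\mathrm{Unif}(\Gamma_x)$.
>   2. Update $w_{ij}\leftarrow w_{ij}\exp(\eta\hat r_{ij}+\eta^2\beta_{ij})$ for all $(i,j)\in E$.
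>   3. If $|\log(w_{ij}/w^\circ_{ij})|>\kappa$ for some $(i,j)\in E$, set $w^\circ=w$ and $u=u(w)$.

### 4.1 Main Result

**Theorem 4.1.** *Let $\mathcal G^+\subseteq\Gamma$. With suitable parameters, Foot Patrol is a $\Gamma$-walk whose expected swap regret is*

*(a) $O(\sqrt T)$ if the game is locally observable;*

*(b) $O(T^{2/3})$ if $\ell_a-\ell_b\in\mathcal O(\Gamma_a)$ whenever $a$ and $b$ touch.*

In general position $\mathcal G^+=\mathcal G$, and the hypothesis of (b) is $\Gamma$-observability. Lemmas 3.1 and 3.2 and fact (F4) supply matching lower bounds, which gives the classification.

**Theorem 4.2.** *For a game in general position and any graph $\Gamma$, the minimax external, internal and swap regret of $\Gamma$-walks are all*
$$\begin{cases}\Theta(\sqrt T)&\text{if }\mathcal G\subseteq\Gamma\text{ and the game is locally observable},\\ \Theta(T^{2/3})&\text{if }\mathcal G\subseteq\Gamma\text{ and the game is }\Gamma\text{-observable but not locally observable},\\ \Theta(T)&\text{otherwise.}\end{cases}$$

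For example, take two outcomes and $\Gamma=\mathcal G$, which is then a path. Each action either reveals the outcome or reveals nothing. The rate is $\sqrt T$ if the revealing actions form a vertex cover of the path, $T^{2/3}$ if they form only a dominating set, and $T$ otherwise. An unconstrained player attains $T^{2/3}$ with a single revealing action.

The rest of this section proves Theorem 4.1. The hypothesis of (a) implies that of (b), because by (F3) touching actions $a,b$ are joined by a path of $\mathcal G$ whose vertices all touch $a$. We therefore assume the hypothesis of (b) throughout.

### 4.2 Estimating losses that are out of sight

A player standing at $x$ may play $i$ and incur regret toward a neighbor $j$ of $i$ that does not touch $x$. Even in a locally observable game, this regret need not have an unbiased estimate. We estimate an upper bound on it instead, in the spirit of the pessimistic payoffs of [15].

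Call a nonempty set $\sigma\subseteq V$ a *tie* if $C_\sigma=\bigcap_{i\in\sigma}C_i$ is nonempty. Let $\sigma^*=\{k:C_k\cap C_\sigma\neq\emptyset\}$.

**Lemma 4.1.** *For every tie $\sigma$ and $j\in V\setminus\sigma^*$, there is a vector $\ell_j^\sigma\in\operatorname{aff}\{\ell_k:k\in\sigma^*\}+\mathbb R\mathbf 1$ such that $\ell_j^\sigma\le\ell_j$ and $\ell_j^\sigma\cdot u>g(u)$ for all $u\in C_\sigma$.*

*Proof.* We first claim that
$$C_\sigma=\{u\in\Delta_M:(\ell_k-\ell_i)\cdot u\ge0\text{ for all }i\in\sigma,\ k\in\sigma^*\}.$$
If a point of the right side were outside $C_\sigma$, we could move toward it along a segment starting in $C_\sigma$. At the last point of $C_\sigma$ on the segment, all actions outside $\sigma^*$ are strictly suboptimal. The displayed inequalities hold on the whole segment, so slightly later points lie in $C_\sigma$ too, a contradiction.

Fix $x\in\sigma$ and let $c=\min_{u\in C_\sigma}(\ell_j-\ell_x)\cdot u>0$. Linear programming duality gives a nonnegative combination $n$ of the vectors $\ell_k-\ell_i$ above with $\ell_j-\ell_x-n\ge c\mathbf 1$. Take $\ell_j^\sigma=\ell_x+n+c\mathbf 1$. On $C_\sigma$ we have $n\cdot u\ge0$, so $\ell_j^\sigma\cdot u\ge g(u)+c$. ∎

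For $j\in\sigma^*$ set $\ell_j^\sigma=\ell_j$. The compact sets $\{u:\max_{i\in\sigma}d_i(u)\le s\}$ decrease to $C_\sigma$ as $s\downarrow0$. We can thus fix $\theta$ so small that, whenever $\max_{i\in\sigma}d_i(u)\le2\theta$, the set $\sigma$ is a tie and $\ell_j^\sigma\cdot u\ge g(u)+\theta$ for all $j\in V\setminus\sigma^*$. In particular $\sigma(u)$ is a clique of $\Gamma$, so Algorithm 1 is a $\Gamma$-walk.

Define the bounded continuous functions
$$\tilde\ell_j(u)=\frac1\theta\int_\theta^{2\theta}\ell_j^{A(u,s)}\,ds,\qquad z_{ij}(u)=\ell_i-\tilde\ell_j(u).$$
Every set $A(u,s)$ in the integral contains $\sigma(u)$. Hence
$$\tilde\ell_j(u)\le\ell_j,\qquad \tilde\ell_j(u)=\ell_j\ \text{ for }j\in\sigma(u),\qquad \tilde\ell_j(u)\cdot u\ge g(u)+\min\{\theta,d_j(u)\}.\tag{2}$$

Let $x,i\in\sigma(u)$. Every action in these sets $A(u,s)^*$ touches $x$, so $z_{ij}(u)\in\mathcal O(\Gamma_x)$. Using a fixed linear right inverse for each $x$, write
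$$z_{ij}(u)=\sum_{k\in\Gamma_x}S_k^{\mathsf T}v_{ijk},\qquad\|v_{ijk}\|_\infty\le\bar v,$$
where $\bar v\ge1$ is a constant. In case (a), if $(i,j)\in E$ and $j\in\sigma(u)$, then $z_{ij}=\ell_i-\ell_j$. We then use instead a fixed representation with $v_{ijk}=0$ for $k\notin\{i,j\}$, enlarging $\bar v$ if necessary.

In a patrol round, set
$$\hat r_{ij}=p_i\,\frac{v_{ijI_t}\cdot S_{I_t}y_t}{P_{I_t}},\qquad\beta_{ij}=\bar v^2p_i^2\sum_{k:\,v_{ijk}\ne0}\frac1{P_k},$$
with both equal to zero if $p_i=0$. Let $\mathbb E_t$ denote expectation given the past and $y_t$, and let $\Lambda=N\bar v$. Since $P_k\ge\gamma/N$ on $\Gamma_x$,
$$\mathbb E_t\hat r_{ij}=p_iz_{ij}\cdot y_t,\qquad \mathbb E_t|\hat r_{ij}|\le\Lambda,\qquad|\hat r_{ij}|\le\frac\Lambda\gamma,\qquad\mathbb E_t\hat r_{ij}^2\le\beta_{ij}\le\frac{\Lambda^2p_i}\gamma.\tag{3}$$

### 4.3 A flow condition with slack

For $(i,j)\in E$, split $p_i=p^{\rm in}_{ij}+p^{\rm out}_{ij}$, where $p^{\rm in}_{ij}=\sum_{\tau\ni j}\alpha_\tau\pi_i^\tau$. Define the *drift* and the *leak* by
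$$D(u,w)=\sum_Ew_{ij}\,p_i\,z_{ij}\in\mathbb R^M,\qquad B(u,w)=\sum_Ew_{ij}\,p^{\rm out}_{ij}\ge0 .$$

**Lemma 4.2.** *There is a constant $\kappa>0$ with the following property. For every $w$ there is a belief $u=u(w)$ such that*
$$D(u,w')\le-\tfrac\delta2B(u,w')\,\mathbf 1\qquad\text{whenever }\max_E|\log(w'_{ij}/w_{ij})|\le\kappa .$$

*Proof.* By (1), $\sum_{i,j\in\tau}\pi^\tau_iw_{ij}(\ell_i-\ell_j)=0$. If $\alpha_\tau>0$, then $\tau\subseteq\sigma(u)$, so $z_{ij}=\ell_i-\ell_j$ for $j\in\tau$. Thus, for all $u$ and $w$,
$$D(u,w)=\sum_Ew_{ij}\,p^{\rm out}_{ij}\,z_{ij}.\tag{4}$$
If $p^{\rm out}_{ij}>0$, some $\tau$ with $\lambda_\tau>\delta$ contains $i$ but not $j$. Then $\min\{\theta,d_j(u)\}-d_i(u)>\delta$, and (2) gives $z_{ij}(u)\cdot u\le-\delta$. The continuous map $\Phi(u)=D(u,w)+\delta B(u,w)\mathbf 1$ therefore satisfies $\Phi(u)\cdot u\le0$ for every $u$.

We now use the outgoing fixed point argument of [10]. Let $\Pi$ be Euclidean projection onto $\Delta_M$. By Brouwer's theorem, some $u$ satisfies $u=\Pi(u+\Phi(u))$. Then $\Phi(u)\cdot y\le\Phi(u)\cdot u\le0$ for all $y\in\Delta_M$, so $\Phi(u)\le0$. Let this be $u(w)$.

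For stability we use the Markov chain tree theorem [1], as was done for swap regret in [7]. It states that $\pi_i^\tau$ is proportional to the sum, over spanning trees of $\tau$ directed toward $i$, of the product of the edge weights. Passing from $w$ to $w'$ thus multiplies each coefficient $w_{ij}p^{\rm out}_{ij}$ by a factor in $[e^{-2N\kappa},e^{2N\kappa}]$. Let $Z$ be a uniform bound on $\|z_{ij}+\delta\mathbf 1\|_\infty$. By (4),
$$D(u,w')+\delta B(u,w')\mathbf 1\le\Phi(u)+Z(e^{2N\kappa}-1)B(u,w')\mathbf 1 .$$
Choose $\kappa$ so that $Z(e^{2N\kappa}-1)\le\delta/2$. ∎

### 4.4 Regret Analysis

Estimates on leaking edges can have variance of order $1/\gamma$. The next lemma charges this variance to the leak, where the slack of Lemma 4.2 can absorb it.

**Lemma 4.3.** *In every patrol round, $\sum_Ew_{ij}\beta_{ij}\le\Lambda^2W/\gamma$. In case (a), also*
$$\sum_Ew_{ij}\beta_{ij}\le\Lambda^2(2W+B/\gamma).$$

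*Proof.* The first bound follows from (3). For the second, consider an edge with $p_i>0$. If $j\notin\sigma(u)$, then $p_i=p^{\rm out}_{ij}$, so $\beta_{ij}\le\Lambda^2p^{\rm out}_{ij}/\gamma$.

If $j\in\sigma(u)$, then $\beta_{ij}\le\bar v^2(p_i/P_i+p_i/P_j)$. The flow condition (1) gives $\pi_i^\tau w_{ij}\le\pi_j^\tau W$ for $\tau\ni j$, and so $w_{ij}p^{\rm in}_{ij}\le p_jW$. We will have $\gamma\le1/2$, so that $P\ge p/2$. Therefore
$$w_{ij}\beta_{ij}\le\bar v^2\big(2w_{ij}+2W+Nw_{ij}p^{\rm out}_{ij}/\gamma\big).$$
Summing over the at most $N(N-1)$ edges finishes the proof. ∎

***Proof of Theorem 4.1.*** In case (a) take $\eta=T^{-1/2}$ and $\gamma=8\Lambda^2\eta/\delta$. In case (b) take $\eta=T^{-2/3}$ and $\gamma=T^{-1/3}$. For large $T$ we have $2\eta\Lambda\le\gamma\le1/2$.

*The weights stay small.* In a patrol round, let $X_{ij}=\eta\hat r_{ij}+\eta^2\beta_{ij}$. By (3), $|\eta\hat r_{ij}|\le1/2$ and $\eta^2\beta_{ij}\le1/8$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
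$$\mathbb E_te^{X_{ij}}\le1+\eta\,p_iz_{ij}\cdot y_t+4\eta^2\beta_{ij}.$$
Step 3 of the algorithm ensures that Lemma 4.2 applies in every patrol round. With Lemma 4.3, the updated total weight $W'$ satisfies, in both cases,
$$\mathbb E_tW'\le W-\frac{\eta\delta}2B+4\eta^2\sum_Ew_{ij}\beta_{ij}\le\Big(1+\frac{8\Lambda^2}T\Big)W .$$
By Jensen's inequality, the final weights satisfy $\mathbb E\max_E\log w_{ij}\le2\log N+8\Lambda^2$.

*The weights dominate regret.* Let $r^t_{ij}=p_i(\ell_i-\ell_j)\cdot y_t$ in patrol rounds, and $r^t_{ij}=0$ in transit rounds. In a patrol round, $r^t_{ij}\le\mu:=\mathbb E_t\hat r_{ij}$ by (2) and (3). The bias $\eta^2\beta_{ij}$, a device from [2, 14], now gives
$$\mathbb E_te^{\eta r^t_{ij}-X_{ij}}\le e^{\eta\mu-\eta^2\beta_{ij}}(1-\eta\mu+\eta^2\beta_{ij})\le1 .$$
Hence $\mathbb E\max_E(\eta\sum_tr^t_{ij}-\log w_{ij})\le2\log N$, and so $\mathbb E\max_E\sum_tr^t_{ij}=O(1/\eta)$.

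*Transit is rare.* Each change of belief requires some log-weight to have moved by more than $\kappa$ since the previous change. By (3), $\mathbb E_t|X_{ij}|\le2\eta\Lambda$. The expected number of changes is thus at most $2N^2\Lambda\eta T/\kappa$. Each run of transit rounds follows a change of belief or an exploratory draw. It lasts at most $N$ rounds, since the player stays in the component of $\Gamma$ that contains $V$. The expected number of transit rounds is therefore $O((\eta+\gamma)T)$, and the same bound holds for plays outside $V$.

*Conclusion.* In a patrol round, the conditional mean of the increment of $R_{ij}$ is at most $r^t_{ij}+\gamma$. By Azuma's inequality and the bounds above,
$$\mathbb E\max_E(R_{ij})_+=O\big(1/\eta+(\eta+\gamma)T+\sqrt T\big).$$
Here the positive part is obtained by adding $1$ to the sums inside the two applications of Jensen's inequality. For $i\in V$, applying (F2) to the average outcome over the rounds with $I_t=i$ gives $\max_kR_{ik}\le c_0\max_{j\in N_i}R_{ij}$. For $i\notin V$, $\max_kR_{ik}$ is at most the number of plays of $i$. Summing over $i$ and substituting $\eta$ and $\gamma$ proves both claims. ∎

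## 5 Multiple Ties

Outside general position, Theorem 4.1 uses moves that $\mathcal G$ does not offer. Some such moves can be necessary. Consider predicting two bits, with loss proportional to the number of errors. The frontier is a square and $\mathcal G$ is a four-cycle. We will see that a player who may revise only one prediction per round has linear regret, while allowing one diagonal move restores the rate $\sqrt T$.

In this section the player observes $y_t$.

**Theorem 5.1.** *If the frontier has a triangulation whose vertices are rows of $L$ and whose edges are edges of $\Gamma$, then some $\Gamma$-walk has expected swap regret $O(\sqrt T)$.*

The slack of Lemma 4.2 is no longer available, because flow may leak to an action that is tied with the ones being played. As in the continuation theory of fixed points [5], we use topological degree to find solutions that persist. Doing so at every dyadic scale lets us also bound the cost of moving between them.

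*Proof.* Identify simplices with sets of actions, and call two simplices *adjacent* if one contains the other. In each round the player selects a simplex adjacent to the previous one and draws $I_t$ from a lottery $p^t$ supported on it. This is a $\Gamma$-walk.

*Step 1: the cost of a simplex.* Let $q^t$ be the exponential weights distribution on $[N]^2$, with rate $T^{-1/2}$ and gains $p^t_i(\ell_i-\ell_j)\cdot y_t$. Define
$$D(p,q)=\sum_{i,j}q_{ij}p_i(\ell_i-\ell_j),\qquad c(p,q)=\max_{y\in\Delta_M}\big(D(p,q)\cdot y\big)_+\le1 .$$
The standard bound for exponential weights and Azuma's inequality show that expected internal regret is at most $O(\sqrt T)+\mathbb E\sum_tc(p^t,q^t)$.

Divide time into stages $s=0,1,\dots$ of $2^N$ rounds, and let $q_s$ be the distribution at the start of stage $s$. Let $c_s(\tau)$ be the minimum of $c(p,q_s)$ over lotteries $p$ on the simplex $\tau$. The player always uses a minimizer.

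Put $\varepsilon=2^{N+1}\sqrt{M/T}$. Since $\|q^{t+1}-q^t\|_1\le2/\sqrt T$, the vector $D(p,q^t)$ moves by at most $\varepsilon$ in Euclidean norm during a stage, for each fixed $p$. It is therefore enough to choose simplices whose costs $c_s(\tau)$ sum to $O(1+\varepsilon T)$ over all rounds.

*Step 2: a map whose approximate zeros are cheap.* For $u\in\Delta_M$, let $m(u)$ minimize $u\cdot m+\frac{\varepsilon}{4M}\|m+\mathbf 1\|^2$ over $\operatorname{conv}\{\ell_i\}$. The minimizer is unique and continuous in $u$, and $u\cdot m(u)\le g(u)+\varepsilon$. It lies on the frontier, because the gradient of the objective is positive. Let $f(u)\in\Delta_N$ be its barycentric coordinates in the triangulation. Then $f$ is continuous and
$$D(f(u),q_s)\cdot u\le\sum_if_i(u)d_i(u)\le\varepsilon .$$

For $v\in\mathbb R^M$, let $\tau(v)$ be the support of $f(\Pi v)$, and put
$$\rho_s(v)=v-\Pi\big(v+D(f(\Pi v),q_s)\big).$$
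These maps are continuous, and $\|\rho_{s+1}-\rho_s\|\le\varepsilon$ everywhere.

Write $D=D(f(\Pi v),q_s)$ and $u'=\Pi(v+D)$. The projection inequality gives $(\rho_s(v)+D)\cdot(y-u')\le0$ for $y\in\Delta_M$. Also $\|\Pi v-u'\|\le\|\rho_s(v)\|$ and $\|D\|\le\sqrt M$. Consequently
$$c_s(\tau(v))\le\varepsilon+(\sqrt M+\sqrt2)\,\|\rho_s(v)\|.\tag{5}$$

*Step 3: following a zero.* Let $K=\lceil\log_2T\rceil$ and $r_k=4\varepsilon2^k$. We maintain connected open sets $U_0\subseteq\dots\subseteq U_{K+1}$. The last is the fixed ball of radius $r_{K+1}+1$ about the origin. On it every $\rho_s$ has Brouwer degree one at $0$, and $\|\rho_s\|\ge r_{K+1}$ on its boundary. At the start of stage $s$, go through $k=K,\dots,0$. If $2^k$ divides $s$, replace $U_k$ by a connected component of
$$\{v\in U_{k+1}:\|\rho_s(v)\|<r_k\}$$
on which $\rho_s$ has nonzero degree.

We check by induction that such a component exists and that $\|\rho_s\|=r_k$ on its boundary. When $U_{k+1}$ was created, the map had nonzero degree on it and norm at least $r_{k+1}$ on its boundary. Since then the map has changed by at most $\varepsilon2^{k+1}=r_{k+1}/4$. The degree is thus unchanged, and $\|\rho_s\|>r_k$ on $\partial U_{k+1}$. The zeros in $U_{k+1}$ form a compact set, covered by finitely many of the components. By additivity of degree, one of them has nonzero degree. Its boundary avoids $\partial U_{k+1}$, so $\|\rho_s\|=r_k$ there.

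Let $v_s\in U_0$ be a zero of $\rho_s$. The player spends stage $0$ at $\tau(v_0)$. For $s\ge1$, let $2^{\nu(s)}$ be the largest power of two dividing $s$. The set $U=U_{\nu(s)+1}$ is not replaced at stage $s$, so it contains both $v_{s-1}$ and $v_s$. On $U$ we have $\|\rho_s\|\le\frac54r_{\nu(s)+1}$. By (5), for a constant $C$,
$$c_s(\tau(v))\le C\varepsilon\,2^{\nu(s)}\qquad(v\in U).\tag{6}$$

For $v'$ close to $v$ we have $\tau(v')\supseteq\tau(v)$. As $U$ is connected, the simplices $\tau(v)$ with $v\in U$ are connected under adjacency. They include a simple path from $\tau(v_{s-1})$ to $\tau(v_s)$, which has fewer than $2^N$ terms. During stage $s$ the player follows this path and waits at its end.

*Step 4: summing the costs.* Let $\omega_s$ be the costliest simplex on the path of stage $s$. Fix a simplex $\omega$, and let $1\le s<s'$ be successive stages with $\omega_s=\omega_{s'}=\omega$. Since $s'-s\ge2^{\min\{\nu(s),\nu(s')\}}$, inequality (6) gives
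$$\min\{c_s(\omega),c_{s'}(\omega)\}\le C\varepsilon(s'-s).$$
The two costs differ by at most $\varepsilon(s'-s)$, so $c_{s'}(\omega)\le(C+1)\varepsilon(s'-s)$. These bounds telescope, and the first occurrence of $\omega$ costs at most one. Summing over the fewer than $2^N$ simplices gives $\sum_sc_s(\omega_s)=O(1+\varepsilon T)$, as Step 1 requires. ∎

With few outcomes, the hypothesis of Theorem 5.1 is also necessary. Call a polytope of dimension at most three *stacked* if it can be triangulated without new vertices or edges. These are the points, segments and triangles, and the convex polytopes built by repeatedly gluing a tetrahedron onto a facet.

**Theorem 5.2.** *Let $M\le4$ and $\Gamma=\mathcal G$. With full information, the minimax external, internal and swap regret of $\Gamma$-walks are $\Theta(\sqrt T)$ if every face is stacked, and $\Theta(T)$ otherwise.*

*Proof.* If every face is stacked, all two-dimensional faces are triangles, so the triangulations of the faces fit together. Theorem 5.1 and (F4) give $\Theta(\sqrt T)$. By Lemma 3.1, it remains to assume that every point of the frontier is held and to show that each face $F$ of dimension $d\in\{2,3\}$ is stacked. We work in the affine hull of $F$ and identify actions with their rows.

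Let $\tau$ be a clique of $d$ vertices of $F$, spanning a hyperplane $\mathcal H$. We claim that $F\cap\mathcal H=\operatorname{conv}\tau$ and that no edge of $F$ crosses $\mathcal H$. This is clear if $\mathcal H$ supports $F$, which is always so for $d=2$. Otherwise $\partial F\cap\mathcal H$ is a simple closed curve containing the three edges of $\tau$, so it equals their union. A crossing edge would meet one of these edges at a point interior to itself, which is impossible.

Take an open side of $\mathcal H$ that meets $F$, and a point $m\in F$ on that side, close to the centroid of $\tau$. A set holding $m$ contains a vertex $x$ on the same side. The hull of $N_x\cap F$ contains $m$ and meets $\mathcal H$ only in $\operatorname{conv}(N_x\cap\tau)$. If $\tau\not\subseteq N_x$, this hull misses a neighborhood of the centroid. There are finitely many vertices $x$, so for $m$ close enough $\tau\cup\{x\}$ is a clique.

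For $d=2$ this shows that $F$ is a triangle. For $d=3$, the facets are thus triangles, and every 3-clique extends to a 4-clique on each open side that meets $F$. Every 4-clique spans a tetrahedron, each facet of which either lies in $\partial F$ or is shared with such a tetrahedron on its other side. Following a generic segment shows that these tetrahedra cover $F$.

Given two distinct tetrahedra, a vertex of the second lies strictly beyond a facet plane of the first. No edge crosses that plane, so the plane separates them and they meet in the hull of their common vertices. The tetrahedra therefore triangulate $F$. ∎

For games outside general position, we have not classified the graphs that contain $\mathcal G$ but not $\mathcal G^+$ beyond Lemmas 3.1 and 3.2 and the two theorems above. We also make no claim of computational efficiency, since both algorithms solve Brouwer-type fixed point problems.
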